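# The Pareto Frontier of Gap-Dependent Regret for Many Players with no Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Sellke determined the optimal trade-offs in gap-dependent regret for $m$ non-communicating players on $K$ arms, up to a factor $mK^6$ and logarithms. We ask what that factor hides. In the full information model, where their lower bound is proved, we characterize the achievable regret curves for all $m$ and $K$ up to logarithmic factors alone.

The frontier changes shape when $n=\min(m,K-m)$ is large. Their lower bound can be raised by a factor $\sqrt n$ and no more, while their factor $mK^6$ can be lowered to $n$ and no further. Adapting to gaps of size at least $\Delta$ costs worst-case regret $\widetilde\Theta\big((n+n^{2/3}/\Delta)\sqrt T\big)$, so adaptation is free down to gap $n^{-1/3}$. For bandit feedback we raise their lower bound by the full factor $n$, which is optimal up to logarithms when $K\ge 2m$. In particular, no full information argument can give the correct bandit bound.

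## 1 Introduction

There are $m\ge2$ players, $K>m$ arms and $T\ge 2$ rounds. The arms give Bernoulli rewards with unknown means $p\in[0,1]^K$, whose order statistics are $p_{(1)}\ge\dots\ge p_{(K)}$. In each round every player chooses an arm, and is paid only if nobody else chose it. The players have shared and private randomness but cannot communicate.

With **bandit feedback**, a player sees a fresh sample of the arm she chose. With **full information**, she sees a fresh sample of every arm. In both models, samples are independent across players and unaffected by collisions.

Let $R_T(\mathcal A;p)$ be $T(p_{(1)}+\dots+p_{(m)})$ minus the expected total reward of the algorithm $\mathcal A$. Define
$$\Delta(p)=p_{(m)}-p_{(m+1)},\qquad R_{T,\Delta}=\sup_{\Delta(p)\ge\Delta}R_T(\mathcal A;p),\qquad n=\min(m,K-m).$$
Thus $R_{T,0}$ is the worst-case regret. The letters $c,C$ denote positive absolute constants, and a tilde hides powers of $\log(KT)$ only.

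### 1.1 Few Players vs Many Players

When collisions affect the feedback, players can use them to send messages, and regret $\mathrm{poly}(K)\log T/\Delta$ is possible [PBJ21, HCT22]. Without that channel, Bubeck and Budzinski [BB20] obtained regret $O(\sqrt{T\log T})$ for two players and three arms, with a matching full information lower bound. Bubeck, Budzinski and Sellke [BBS21] obtained $O(mK^{11/2}\sqrt{T\log T})$ in general, and $O(nK^4\sqrt{T\log T})$ with full information.

Our starting point is the work of Liu and Sellke [LS22]. It concerns sequences $1=\Delta_0>\dots>\Delta_J=T^{-1/2}$, which we call *gap sequences*. They show that every algorithm, even with full information, has a gap sequence with
$$R_{T,\Delta_j}\ge \frac{c}{\Delta_j\Delta_{j+1}\log T}\qquad(0\le j<J).\tag{1.1}$$
They also show that every gap sequence has a bandit algorithm with
$$R_{T,\Delta}\le \frac{CmK^6\log^2(KT)}{\Delta_j\Delta_{j+1}}\qquad(\Delta_{j+1}<\Delta\le\Delta_j).\tag{1.2}$$

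The proof of (1.1) reduces to three arms, so it sees only one near-tie between an optimal and a suboptimal arm. With many players there can be $n$ near-ties at once, at different scales. This leads to the following question.

*How does the Pareto frontier depend on the number of players?*

### 1.2 Main Results

The answer involves two sequences: scales, and caps on the number of near-ties at each scale.

**Definition 1.1.** A *cascade at resolution $\sigma$* consists of an integer $r\ge1$ and real numbers
$$1=w_0\ge w_1\ge\dots\ge w_r\ge\sigma,\qquad n=d_0\ge d_1\ge\dots\ge d_r=1.$$
Its costs are
$$\mathrm{cost}_j=d_{j-1}\left(\frac1{w_{j-1}}+\frac1{w_j\sqrt{d_j}}\right),\qquad 1\le j\le r.$$
A non-increasing function $R:[T^{-1/2},1]\to(0,\infty)$ is *admissible* if, for every $\sigma\in[T^{-1/2},1]$, some cascade at resolution $\sigma$ satisfies $\sigma R(w_j)\ge \mathrm{cost}_j$ for all $j$.

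**Theorem 1.** *Let $\Lambda=C\log^2T$ with $C$ large enough. For every full information algorithm, the function $\Delta\mapsto\Lambda R_{T,\Delta}$ is admissible.*

**Theorem 2.** *For every admissible $R$ there is a full information algorithm such that, for all $p$,*
$$R_T(\mathcal A;p)\le C\log^9(KT)\cdot R\big(\max(\Delta(p),T^{-1/2})\big).$$
*Its probability of ever causing a collision is at most $1/T$.*

For $n=1$, admissibility says that every $\sigma$ has some $w\ge\sigma$ with $\sigma R(w)\ge1+1/w$. This is the condition behind (1.1). For large $n$, cascades of unbounded length are needed (Remark 1.5).

Bandit feedback is polynomially harder.

**Theorem 3.** *(a) Every bandit algorithm has a gap sequence with*
$$R_{T,\Delta_j}\ge \frac{cn}{\Delta_j\Delta_{j+1}\log T}\qquad(0\le j<J).$$
*It also satisfies $R_{T,\Delta}+\Delta R_{T,0}\ge cn\sqrt T$ for all $\Delta\in(0,1]$.*

*(b) If $0<\Delta\le K^{-11/2}$ and $T\ge K^2\Delta^{-4}$, then some bandit algorithm has $R_{T,\Delta}+\Delta R_{T,0}\le Cm\sqrt T\log^2T$.*

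For every $w\le 1$ we have $wR_{T,w}\le R_{T,\Delta}+\Delta R_{T,0}$. So for $K\ge2m$, part (b) shows that the factor $n$ is optimal, up to logarithms, in both bounds of (a).

We have not optimized logarithms or running time. The complete bandit frontier, uniformly in $m$ and $K$, remains open.

### 1.3 Consequences

All algorithms in this subsection have full information. Write $\Phi(w)=n+n^{2/3}/w$.

**Corollary 1.2.** *Let $\Delta\in[T^{-1/2},1]$. Some algorithm has $R_{T,w}\le\widetilde O(\Phi(w)/w)$ for all $w\ge\Delta$, together with $R_{T,0}\le\widetilde O(\Phi(\Delta)\sqrt T)$. Conversely, for every algorithm and every $\sigma\in[T^{-1/2},\Delta]$,*
$$R_{T,\Delta}<\frac n{\Lambda\sigma}\quad\Longrightarrow\quad R_{T,\sigma}\ge\frac{\Phi(\Delta)}{2\Lambda\sigma}.$$

**Corollary 1.3.** *Every algorithm has $R_{T,w}\ge n/(\Lambda w)$ for all $w\in[T^{-1/2},1]$. If $T\ge n^{2/3}$, a single algorithm has $R_{T,w}\le\widetilde O(n/w)$ for all $w\ge n^{-1/3}$ and also $R_{T,0}\le\widetilde O(n\sqrt T)$.*

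The threshold $n^{-1/3}$ is sharp by Corollary 1.2. The next result shows that bounds of the forms (1.1) and (1.2) cannot be made to meet.

**Corollary 1.4.** *(a) Every algorithm has a gap sequence with $R_{T,\Delta_j}\ge\sqrt n/(2\Lambda\Delta_j\Delta_{j+1})$ for all $j<J$. The factor $\sqrt n$ is optimal: if $T\ge n^{r+1}$ with $r=\lceil\log_2\log_2(4n)\rceil$, some algorithm has $R_{T,w}\le\widetilde O(\sqrt{nT}/w)$ for all $w$.*

*(b) For every gap sequence, (1.2) is achievable with numerator $\widetilde O(n)$. The factor $n$ is optimal.*

*Proof of the corollaries.* Every cascade satisfies
$$\mathrm{cost}_1\ge\max(n,\sqrt n/w_1),\qquad \max_j\mathrm{cost}_j\ge n^{2/3}/w_1.\tag{1.3}$$
For the second bound, use $\mathrm{cost}_1$ if $d_1\le n^{2/3}$ and $\mathrm{cost}_2$ otherwise.

For the lower bounds, take the cascade that Theorem 1 gives at resolution $\sigma$. Then $\Lambda\sigma R_{T,\sigma}\ge\max_j\mathrm{cost}_j\ge n$. This proves the lower bound in Corollary 1.3, and hence the optimality in Corollary 1.4(b) with $J=1$. If $\Lambda\sigma R_{T,\Delta}<n$, then $w_1<\Delta$, and (1.3) gives the converse in Corollary 1.2. For Corollary 1.4(a), build the sequence backwards from $T^{-1/2}$, letting $\Delta_j$ be the scale $w_1$ at resolution $\min(1,2\Delta_{j+1})$.

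For the upper bounds we exhibit admissible functions.

- The cascade $w_1=w_2=w$, $d_1=n^{2/3}$, $d_2=1$ has costs at most $2\Phi(w)$. Use it with $w=\max(\sigma,\Delta/2)$. This shows that the function equal to $2\Phi(w)/w$ for $w\ge\Delta$, and to $4\Phi(\Delta)\sqrt T$ below $\Delta$, is admissible. Corollaries 1.2 and 1.3 follow.
- The one-step cascade $w_1=\Delta_j$, $d_1=1$ costs at most $2n/\Delta_j$. Using it for $\sigma\in[\Delta_{j+1},\Delta_j]$ gives Corollary 1.4(b).
- The cascade $w_j=n^{-j/2}$, $d_j=\max(1,2n\cdot2^{-2^j})$, $j\le r$, has $w_j\,\mathrm{cost}_j\le3\sqrt n$. Use it for $\sigma\le n^{-r/2}$, and use the one-step cascade with $w_1=1$ otherwise. This shows that $3\sqrt{nT}/w$ is admissible. ∎

**Remark 1.5.** If $w_j\,\mathrm{cost}_j\le\gamma$ for all $j$, then $d_{j-1}\le\gamma\sqrt{d_j}$, so $n\le\gamma^{2-2^{1-r}}$. Hence cascades of bounded length cannot attain the exponent $1/2$ in Corollary 1.4(a).

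## 2 Lower Bound

Fix an algorithm and $\sigma\in[T^{-1/2},1/10]$. Set $v_b=2^{-b-1}$, choose $B$ with $\sigma\le v_B<2\sigma$, and write $L(v)=\sigma R_{T,v}$.

The main lemma concerns numbers $\kappa(j,b)$. Informally, $\kappa(j,b)$ counts how many clearly good arms change hands, per near-tie, when the near-ties of size $v_j$ are reversed in an instance with gap at least $v_b$.

**Lemma 2.1.** *Let $n=e_0\ge e_1\ge\dots\ge e_B>0$, with each $e_{j-1}/e_j$ an integer. There are numbers $\kappa(j,b)$, $0\le j\le b\le B$, such that:*

*(a) $\kappa(0,b)\ge \frac1{30}-CL(v_b)/n$;*

*(b) $\kappa(j,b)\ge\kappa(j-1,b)-CB\,v_jL(v_b)/e_j$ for $1\le j\le b$;*

*(c) $\kappa(j,b)\ge\kappa(j,b-1)-CB\,v_b\sqrt{e_b}\,L(v_b)/e_j$ for $j<b$;*

*(d) $\kappa(B,B)\le CB\,v_BL(v_B)/e_B$.*

*Proof of Theorem 1.* If $p$ is the indicator of a uniformly random $m$-set, the first round has expected regret at least $m(K-m)/K$. Hence
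$$R_{T,1}\ge n/2.\tag{2.1}$$
For $\sigma>1/10$, the one-step cascade with $w_1=1$ therefore suffices.

Let $\sigma\le1/10$ and $\bar L=\Lambda L/2$. A *partial cascade* is defined like a cascade, except that $r=0$ is allowed and the last cap is any positive number. Call it *paid* if $2\bar L(w_i)\ge\mathrm{cost}_i$ for all $i$.

Suppose that no cascade at resolution $\sigma$ is paid. Then all caps of a paid partial cascade are at least $1$. Otherwise we could stop at the first smaller cap and raise it to $1$.

We choose the $e_b$ recursively, starting from $e_0=n$. Say that $j\le b$ is *cheap at $b$* if $e_j\le v_j\bar L(v_b)$. If no $j<b$ is cheap at $b$, set $e_b=e_{b-1}$. Otherwise let $j(b)$ be the largest such $j$. Starting from $e_{b-1}$, keep halving as long as the halved value $e$ satisfies $v_b\sqrt e\,\bar L(v_b)\ge e_{j(b)}$, and let $e_b$ be the result. Then
$$v_b\sqrt{e_b/2}\,\bar L(v_b)<e_{j(b)}.\tag{2.2}$$

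By induction, each $e_b$ is the last cap of a paid partial cascade whose last scale is at least $v_b$. Indeed, if $e_b<e_{b-1}$, append $(v_b,e_b)$ to the partial cascade for $j(b)$. Each term of the new cost is at most $\bar L(v_b)$. It follows that no $b$ is cheap at itself, since appending $(v_b,1)$ would then give a paid cascade.

An index that is cheap at $b$ is also cheap at $b+1$. Let $b_0$ be the last $b$ at which nothing is cheap, and put $j(b_0)=0$. Then $j(b)$ is defined and non-decreasing for $b\ge b_0$.

Walk from $(0,b_0)$ to $(B,B)$ as follows. For $b=b_0+1,\dots,B$, raise the first index to $j(b)$, and then raise the second index from $b-1$ to $b$. Finally raise the first index to $B$.

Whenever raising the first index takes us to $(j,b)$, the index $j$ is not cheap at $b$. By (b), that step loses at most $CB/\Lambda$. By (c) and (2.2), so does each of the other steps. Since $0$ is not cheap at $b_0$ and $B$ is not cheap at $B$, parts (a) and (d) now give $1/30\le CB^2/\Lambda$. As $B\le\log_2T$, this is false when the constant in $\Lambda$ is large. ∎

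### 2.1 Reduction to Ownership of Good Arms

Let $t=\lfloor1/(100\sigma^2)\rfloor$, so that $1/(200\sigma^2)\le t\le T$. Let $\omega$ consist of the shared randomness and a uniformly random round in $[t]$. Given $\omega$, the players act independently in that round.

Let $q_{X,a}(p)$ be the conditional probability that player $X$ chooses arm $a$. Let $N_a$ be the number of players who choose $a$, and put
$$Z_a(p)=\mathbb E\big[\mathbf 1\{N_a=0\}+2N_a\mathbf 1\{N_a\ge2\}\,\big|\,\omega\big].$$

**Lemma 2.2.** *Suppose $p\in[\frac14,\frac34]^K$ has exactly $m$ coordinates above $\frac12$, and $\Delta(p)\ge v$. Then $\|\nabla q_{X,a}(p)\|_2\le C\sqrt t$, and*
$$\mathbb E_\omega\sum_{a:\,p_a=3/4}Z_a\le C\sigma L(v),\qquad Z_a\ge\max\Big(1-\sum_Xq_{X,a},\ \sum_Xq_{X,a}(1-q_{X,a})\Big).$$

*Proof.* The score of one player's samples in direction $u$ has variance at most $\frac{16}3t\|u\|_2^2$. Cauchy–Schwarz gives the gradient bound.

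Let $S$ be the set of the top $m$ arms. Since $\sum_aN_a=m$, the regret of the round equals
$$\sum_{a\in S}(p_a-\tfrac12)\mathbf 1\{N_a\ne1\}+\sum_{a\notin S}(\tfrac12-p_a)\mathbf 1\{N_a=1\}+\tfrac12\sum_aN_a\mathbf 1\{N_a\ge2\}.$$
Its mean is at most $R_{T,v}/t\le200\sigma L(v)$. This gives the bound on $\sum Z_a$.

Now fix $a$ and drop it from the notation. Clearly $\Pr[N=0]\ge1-\sum_Xq_X$. Let $o_X$ be the probability that nobody other than $X$ chooses the arm. Then $(1-q_X)o_X=\Pr[N=0]$, so
$$\sum_Xq_X(1-q_X)\le\sum_Xq_X(1-o_X)+\mathbb E[N]\Pr[N=0].$$
The sum on the right equals $\mathbb E[N\mathbf 1\{N\ge2\}]$, and $\mathbb E[N]\le1+\mathbb E[N\mathbf 1\{N\ge2\}]$. So the right side is at most $Z$. ∎

Let $k=\min(\lfloor m/2\rfloor,K-m)$, so that $n/3\le k\le n$. Fix $k$ disjoint triples of arms. Give $m-2k$ of the other arms mean $3/4$, and give the rest mean $1/4$.

In each triple, independently and uniformly label one arm as the *anchor* and the others as the first and second *rivals*. For $x\in[-\frac12,\frac12]^k$ with nonzero coordinates, let $p(x)$ give every anchor mean $3/4$ and give the rivals of triple $i$ means $(1\pm x_i)/2$. Then $\Delta(p(x))=\min_i|x_i|$. Call the anchors and the $m-2k$ extra good arms *heavy*.

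Let $h(q)=3q^2-2q^3$. Define the ownership vector $F(x)$ by
$$F_{X,a}(x)=h\big(q_{X,a}(p(x))\big),\qquad X\in[m],\ a\text{ heavy}.$$
Since $h'(q)=6q(1-q)$, Lemma 2.2 gives
$$\mathbb E_\omega\sum_{X,a}\|\nabla F_{X,a}(x)\|_2\le CL(v)\qquad\text{whenever }\min_i|x_i|\ge v.\tag{2.3}$$

Let $s\in\{\pm1\}^k$ be uniform, and let $s^I$ be $s$ with the signs in $I\subseteq[k]$ reversed. For a vector of *depths* $u\in[v_B,\frac12]^k$, define
$$V(u,I)=\mathbb E\,\|F(su)-F(s^Iu)\|_1.$$
Products are coordinatewise, and the expectation is over $\omega$, the labels and $s$.

### 2.2 The Obstruction at Large and Small Scales

We show that $V$ is large at depth $1/2$ and small at depth $v_B$. The first statement is a counting version of the three-arm obstruction of [BB20, LS22].

**Lemma 2.3.** *If $\min_i u_i\ge v$ and $u_i=1/2$ on $I$, then $V(u,I)\ge(2|I|-k)/15-C\sigma L(v)$.*

*Proof.* Draw $\omega$ and the labels and signs outside $I$. Order each triple in $I$ uniformly at random. For $\gamma\in\{1,2,3\}$, let the instance $p^\gamma$ give mean $1/4$ to the $\gamma$-th arm of each such triple, and mean $3/4$ to the other two. Any two of these instances, with the remaining position as anchor, are distributed as $p(su)$ and $p(s^Iu)$.

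Let $\mathcal T$ consist of all arms of the triples in $I$, together with the heavy arms outside those triples. Then $|\mathcal T|=m-k+2|I|$. Each arm of $\mathcal T$ has mean $3/4$ in at least two of the three instances, which we call its *good* instances.

Say that $X$ *owns* $a\in\mathcal T$ if $q_{X,a}>1/2$ in all good instances of $a$. Any two arms share a good instance, so nobody owns two arms. Hence at least $2|I|-k$ arms have no owner.

Take such an arm $a$ and one of its good instances. If $q_{X,a}\le3/4$ there for all $X$, then with $\Sigma=\sum_Xq_{X,a}$ we have $Z_a\ge\max(1-\Sigma,\Sigma/4)\ge1/5$. Otherwise some $q_{X,a}$ falls from above $3/4$ to at most $1/2$ in another good instance. The arm $a$ is heavy for that pair of instances, and $F_{X,a}$ changes by at least $h(3/4)-h(1/2)>1/5$.

Summing over arms and taking expectations gives $(2|I|-k)/5\le3V(u,I)+C\sigma L(v)$. ∎

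**Lemma 2.4.** *If $u_i=v_B$ on $I$, then $V(u,I)\le C\sigma L(v_B)$.*

*Proof.* We use the tensorization argument for maximal correlation [Wit75]. Condition on $\omega$, the labels and the signs outside $I$. Let $Y$ be the samples and private randomness of player $X$.

The signs $s_i$, $i\in I$, are independent given $Y$. The variables $\gamma_i=\mathbb E[s_i\mid Y]$ are independent and centered. Moreover, $\mathbb E|\gamma_i|$ is the total variation distance between the two possible laws of the samples from triple $i$. By Pinsker's inequality,
$$\mathbb E\gamma_i^2\le\mathbb E|\gamma_i|\le\sqrt{16tv_B^2/3}\le1/2.$$
Expanding in monomials of $s$ now gives $\operatorname{Var}\mathbb E[g(s)\mid Y]\le\frac12\operatorname{Var}g(s)$ for every $g$.

Let $f(Y)$ indicate that $X$ chooses $a$, and let $q(s)=\mathbb E[f\mid s]$. Then $\operatorname{Var}q=\operatorname{Cov}(\mathbb E[q\mid Y],f)$. By Cauchy–Schwarz,
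$$\operatorname{Var}q\le\tfrac12\operatorname{Var}f=\tfrac12\big(\operatorname{Var}q+\mathbb E\,q(1-q)\big).$$
Thus $\operatorname{Var}q\le\mathbb E\,q(1-q)$. For $q,q'\in[0,1]$ we have
$$|q-q'|\le q+q'-2qq'=(q-q')^2+q(1-q)+q'(1-q').$$
Therefore $\mathbb E|q(s)-q(s^I)|\le6\,\mathbb E\,q(1-q)$. Since $h$ is Lipschitz, summing over $X$ and heavy $a$ and applying Lemma 2.2 finishes the proof. ∎

### 2.3 Transporting the Obstruction

*Proof of Lemma 2.1.* Put $\mu_j=\mu_0e_j/(9Bn)$ for $1\le j\le B$, where $\mu_0$ is chosen so that $\mu_0+3\sum_{j\ge1}\mu_j=1$. Then $\mu_0\ge3/4$, each $\mu_{j-1}/\mu_j$ is an integer, and $k\mu_j\ge e_j/(36B)$ for all $j\ge0$.

Draw the depths $u_i$ independently from the following law. It has an atom of mass $\mu_j$ at each $v_j$, and mass $2\mu_j$ spread uniformly on $(v_j,v_{j-1})$ for each $j\ge1$. Let $I_j=\{i:u_i=v_j\}$ and $u^b_i=\max(u_i,v_b)$, and define
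$$\kappa(j,b)=\frac{\mathbb E\,V(u^b,I_j)}{k\mu_j}.$$
Part (a) follows from Lemma 2.3, since $\mathbb E[2|I_0|-k]\ge k/2$. Part (d) follows from Lemma 2.4.

*Part (c).* The vectors $u^{b-1}$ and $u^b$ differ by at most $v_b$ in each coordinate. The expected number of coordinates where they differ is $3k\sum_{i\ge b}\mu_i\le e_b$. Integrating (2.3) along the segment between them gives
$$\mathbb E\|F(su^{b-1})-F(su^b)\|_1\le Cv_b\sqrt{e_b}\,L(v_b).$$
The same holds with $s^{I_j}$ in place of $s$. The triangle inequality gives (c).

*Part (b).* We reverse the signs of $I_{j-1}$ in batches. Each batch is carried down to depth $v_j$ and back, by a motion that preserves the law of the instance. As in the Maurey–Pisier argument [Pis86], the velocity has random signs independent of the position.

Let $M=\mu_{j-1}/\mu_j$. On the circle $\mathbb R/(M+3)\mathbb Z$, write $|\alpha|$ for the distance to $0$. Let $\psi(\alpha)$ equal $v_j$ for $|\alpha|\le1/2$, equal $v_{j-1}$ for $|\alpha|\ge3/2$, and be linear in between. Then $|\psi'|\le v_j$. For uniform $\alpha$, the value $\psi(\alpha)$ has the law of $u_i$ conditioned on $[v_j,v_{j-1}]$.

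For each triple with depth in this interval, write $u_i=\psi(\alpha_i)$ with $\alpha_i$ uniform, and draw an independent direction $\eta_i\in\{\pm1\}$. At time $\tau\in[0,M+3]$, give it depth $\psi(\alpha_i+\eta_i\tau)$. All other triples stay fixed, with depths truncated at $v_b$. At each of the times $2,\dots,M+1$, reverse the signs of the moving triples whose current depth is $v_j$.

Almost surely, a moving triple has depth $v_j$ at exactly one integer time modulo $M+3$. That time lies outside $\{-1,0,1\}$ exactly when $i\in I_{j-1}$. So the motion takes $su^b$ to $s^{I_{j-1}}u^b$.

At any fixed time, the current positions and signs have their original law and are independent of $\eta$. Hence each of the $M$ reversals changes $F$ by $\mathbb EV(u^b,I_j)$ in expected $\ell_1$ norm. Between reversals, averaging over $\eta$ gives
$$\mathbb E\Big|\frac{d}{d\tau}F_{X,a}\Big|=\mathbb E\Big|\sum_{i\text{ moving}}\eta_is_i\psi'\,\partial_iF_{X,a}\Big|\le v_j\,\mathbb E\|\nabla F_{X,a}\|_2.$$
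The gap is at least $v_b$ throughout, so (2.3) yields
$$\mathbb EV(u^b,I_{j-1})\le M\,\mathbb EV(u^b,I_j)+C(M+3)v_jL(v_b).$$
Dividing by $k\mu_{j-1}=Mk\mu_j$ proves (b). ∎

## 3 Overview of the Algorithm

This section is informal. Suppose the players know $p$ to accuracy $\sigma$. They start on arms $1,\dots,m$ and move through the top sets of randomly perturbed copies of $p$, with shrinking perturbations. A player who is unsure whether her next move is safe stops. As in [BB20, BBS21], the regret comes from such stops near random decision boundaries.

Suppose the first perturbation has size $w_{j-1}$ and there are at most $d_{j-1}$ near-ties at that scale. Then the loss per round is about $\sigma d_{j-1}/w_{j-1}$. This is the first term of $\mathrm{cost}_j$.

That loss is affordable when the gap is below $w_j$. However, the players need not accept it as soon as one near-tie appears at scale $w_j$. They accept it only when there are more than about $d_j$ of them, and otherwise pass to the next step of the cascade.

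A smoothed count of $d_j$ near-ties has relative noise only $\sigma/(w_j\sqrt{d_j})$. So this decision is ambiguous with about that probability, and an ambiguous decision stops only about $d_{j-1}$ players. This is the second term of $\mathrm{cost}_j$. For a two-step cascade, balancing $n/\sqrt{d_1}$ against $d_1$ gives $n^{2/3}$.

The main difficulty is to keep a few uncertain arms from stopping many players. Section 4 handles this.

## 4 Preliminaries for the Algorithm

### 4.1 Greedy Matchings

View $[K]\times[K]$ as the edge set of a complete bipartite graph, and order the edges uniformly at random. For a set $P$ of left vertices and a set $Q$ of right vertices, form $M(P,Q)$ by scanning the edges in order and taking each edge of $P\times Q$ whose endpoints are both free.

The next lemma combines the comparative statics of stable matchings [GS85] with a coupling adapted from [BKPTW22, Section 2.1].

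**Lemma 4.1.** *Fix $P^-\subseteq P\subseteq P^+$ and $Q^-\subseteq Q\subseteq Q^+$. Call an edge of $M(P,Q)$ fragile if it is absent from some $M(P',Q')$ with $P^-\subseteq P'\subseteq P^+$ and $Q^-\subseteq Q'\subseteq Q^+$. The expected number of fragile edges is at most*
$$2(1+\log K)\big(|P^+\setminus P^-|+|Q^+\setminus Q^-|\big).$$

*Proof.* Compare two runs. Suppose the first run's free left vertices form a subset of the second's, and its free right vertices form a superset. Scanning an edge preserves both inclusions. Indeed, if only the first run takes it, its right endpoint is not free in the second. If only the second run takes it, its left endpoint is not free in the first.

Hence an edge lying in both $M(P^-,Q^+)$ and $M(P^+,Q^-)$ has both endpoints free when it is scanned in the run on $(P',Q')$. Such an edge is not fragile. It therefore suffices to show that inserting one vertex changes at most $2(1+\log K)$ edges in expectation.

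In the runs with and without that vertex, the free sets always agree except for one *spare* vertex. Suppose the spare is on the left, and $\alpha$ left vertices are free in both runs. The next edge taken is uniform among those available to the run that has the spare.

With probability $1/(\alpha+1)$ it uses the spare. In that case only one run takes it, and its right endpoint becomes the spare. Otherwise both runs take it.

Between successive steps with a left spare, $\alpha$ strictly decreases. So these steps contribute at most $\sum_{\alpha<K}1/(\alpha+1)\le1+\log K$ differing edges in expectation. Right spares are symmetric. ∎

### 4.2 Following a Plan without Collisions

A *plan* assigns $m$-sets $S_0(z)=[m],S_1(z),\dots,S_H(z)$ to each point $z$ of a metric space. Its *moves* at level $\ell$ are the edges of
$$M_\ell(z)=M\big(S_{\ell-1}(z)\setminus S_\ell(z),\ S_\ell(z)\setminus S_{\ell-1}(z)\big).$$
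A move $(a,b)$ sends the occupant of $a$ to $b$. Start player $X$ on arm $X$, and let $\pi^z_\ell(X)$ be her position after level $\ell$.

Let $\mathcal Q$ be a nonempty set of points. Every arm is *$0$-settled* on $\mathcal Q$. An $(\ell-1)$-settled arm is *$\ell$-settled* if one of the following holds:

- it lies in no move of $M_\ell(z)$, for any $z\in\mathcal Q$;
- it lies in a move that belongs to $M_\ell(z)$ for all $z\in\mathcal Q$, and the other arm of that move is $(\ell-1)$-settled.

Three facts follow from the definition, the last by induction on $\ell$.

- **(F1)** An arm stays settled when we lower $\ell$ or shrink $\mathcal Q$.
- **(F2)** If $z\in\mathcal Q$ and one arm of a move in $M_\ell(z)$ is $\ell$-settled, then so is the other.
- **(F3)** If $z\in\mathcal Q$ and $\pi_\ell^z(X)$ is $\ell$-settled, then $\pi^{z'}_\ell(X)=\pi^z_\ell(X)$ for all $z'\in\mathcal Q$.

Now suppose each player $X$ holds a *view* $z^X$. Let $\mathcal B^X_\ell$ be the closed ball of radius $(2\ell+1)\varepsilon$ about it. She *passes* level $\ell$ if $\pi_\ell^{z^X}(X)$ is $\ell$-settled on $\mathcal B^X_\ell$. Under the **cautious rule**, she plays her position at the highest level $h_X$ that she passes. The growing radii play the role of the padding layers in [BBS21].

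Write $p(S)=\sum_{a\in S}p_a$.

**Lemma 4.2.** *Suppose all views are within $\varepsilon$ of $z^*$. Let $\mathcal B$ be the closed ball of radius $(2H+2)\varepsilon$ about $z^*$. Let $U_\ell$ be the set of arms whose membership in $S_\ell(z)$ is not constant on $\mathcal B$.*

*(a) The cautious rule causes no collision.*

*(b) Suppose $p_b-p_a\le4^{1-\ell}$ for all $\ell$ and all $(a,b)\in M_\ell(z^*)$. Then the played arms have total mean at least $p(S_H(z^*))-W$. Here $W\ge0$ does not depend on the views, and its mean over the edge order is at most $C\log K\sum_{\ell=1}^H4^{-\ell}|U_\ell|$.*

*Proof.* Write $\pi_\ell=\pi^{z^*}_\ell$. We have $z^*\in\mathcal B^X_\ell\subseteq\mathcal B$. By (F3), $X$ passes level $\ell$ exactly when $\pi_\ell(X)$ is $\ell$-settled on $\mathcal B_\ell^X$, and she plays $\pi_{h_X}(X)$.

(a) Suppose $X\ne Y$ both play $a$. Each $\pi_\ell$ is injective, so we may assume $h_Y<h_X$. In the plan at $z^*$, player $Y$ must leave $a$ by a move $(a,b)$ at some level $\ell\in(h_Y,h_X]$. Since $a\notin S_\ell(z^*)$, we have $\ell<h_X$, and so $\mathcal B^Y_\ell\subseteq\mathcal B^X_{h_X}$. By (F1) and (F2), $b$ is $\ell$-settled on $\mathcal B^Y_\ell$. Thus $Y$ passes level $\ell>h_Y$, a contradiction.

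(b) Let $\nu_\ell$ count the arms that are not $\ell$-settled on $\mathcal B$. If $X$ has a move at a level $\ell>h_X$, its target is such an arm. So we can take $W=\sum_\ell4^{1-\ell}\nu_\ell$.

An arm that is $(\ell-1)$-settled but not $\ell$-settled is of one of three kinds.

1. It lies in no move of $M_\ell(z^*)$. Then it belongs to $U_{\ell-1}\cup U_\ell$.
2. Its partner in $M_\ell(z^*)$ is not $(\ell-1)$-settled. There are at most $\nu_{\ell-1}$ such arms.
3. Its move in $M_\ell(z^*)$ is absent from $M_\ell(z)$ for some $z\in\mathcal B$.

As $z$ ranges over $\mathcal B$, the two arguments of $M$ vary only within $U_{\ell-1}\cup U_\ell$. So Lemma 4.1 bounds the third kind, and
$$\mathbb E\nu_\ell\le2\,\mathbb E\nu_{\ell-1}+C\log K\,(|U_{\ell-1}|+|U_\ell|).$$
Multiply by $4^{1-\ell}$ and sum, using $\nu_0=|U_0|=0$. The terms $2\,\mathbb E\nu_{\ell-1}$ contribute at most $\frac12\mathbb EW$, and the claim follows. ∎

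## 5 Full Algorithm

Let $R$ be admissible, and let $\lambda=C_0\log(KT)$ for a large constant $C_0$. Consider round $t+1$, when each player has $t$ samples of each arm. Set
$$\varepsilon=\lambda/\sqrt t,\qquad\sigma=2^9\lambda^2\varepsilon.$$
If $t=0$ or $\sigma>1$, player $X$ plays arm $X$. Otherwise the players use an agreed cascade at resolution $\sigma$ with
$$r\le\lambda,\qquad\mathrm{cost}_j\le2\sigma R(w_j).\tag{5.1}$$
To obtain it, thin the cascade given by admissibility. Keep index $0$. After keeping $i<r$, keep the first $j>i$ with $d_j\le d_i/2$, or keep $j=r$ if there is none. Then $d_i\le2d_{j-1}$ and $w_i\ge w_{j-1}$, so the costs at most double. At most $1+\log_2n$ steps remain.

Let $H\le\lambda$ be the least positive integer with $4^{-H}\le\sigma$. Put $\rho=(2H+2)\varepsilon$, so that $\rho\le\sigma/(128\lambda)$.

**Views.** For $x\in\mathbb R^K$, $i\le n$ and $1\le j\le r$, define
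$$g_i(x)=x_{(m+1-i)}-x_{(m+i)},\qquad D_j(x)=\Big(\sum_{i\le n}\big(w_j/2-g_i(x)\big)_+^2\Big)^{1/2}.$$
Player $X$ forms $x^X$ by adding an independent uniform $[0,1]$ variable to each arm's success count and dividing by $t$. Her view is
$$z^X=(x^X,D_1(x^X),\dots,D_r(x^X)).$$
The space $\mathbb R^{K+r}$ of points $z=(x,y)$ carries the sup norm.

**Shared randomness.** In each round the players draw, independently:

- an edge order as in Section 4.1;
- variables $\xi_1,\dots,\xi_K$ with density $\frac12e^{-|u|}$;
- thresholds $\theta_j$ uniform on $[w_j\sqrt{d_j}/32,\ w_j\sqrt{d_j}/16]$, for $1\le j\le r$.

**Plan.** Test $j$ *fires* at $z=(x,y)$ if $y_j>\theta_j$, and is *silent* otherwise. Let $j(z)\in\{0,\dots,r\}$ be the largest $j$ such that tests $1,\dots,j$ are all silent.

Let $\mathrm{Top}_\tau(x)$ be the set of the $m$ largest coordinates of $x+\tau\xi/(16\lambda)$, with ties broken by index. This is the perturbed leader of [KV05]. For $1\le\ell\le H$ put
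$$\tau_{j,\ell}=\min(w_j,4^{-\ell}),\qquad S_\ell(z)=\mathrm{Top}_{\tau_{j(z),\ell}}(x).$$
Note that $\tau_{j,\ell}\ge\sigma/4$. The players follow this plan with the cautious rule.

### 5.1 Properties of the Algorithm

Fix $p$ and an optimal $m$-set $S^*$. Let $y_j^*$ be a median of $D_j(x^X)$, whose law is the same for all $X$. Let $z^*=(p,y^*)$, and let $\mathcal B$ be the ball of radius $\rho$ about $z^*$. Write
$$\delta=(KT)^{-10},\qquad n_j=\#\{i\le n:g_i(p)\le w_j/4\}.$$

**Lemma 5.1.** *With probability at least $1-\delta$, all views are within $\varepsilon$ of $z^*$.*

*Proof.* Hoeffding's inequality handles the first $K$ coordinates.

For the others we use two standard facts about Poincaré inequalities $\operatorname{Var}f\le A\,\mathbb E\|\nabla f\|_2^2$; see [GM83] and [Led01, Chapters 3 and 5]. They pass to product measures with the same $A$. They also imply $\Pr[|f-\operatorname{med}f|>u\sqrt A]\le Ce^{-cu}$ for every $1$-Lipschitz $f$.

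Sorting is a contraction in $\ell_2$, so $D_j$ is $\sqrt2$-Lipschitz. It therefore suffices to prove that each coordinate of $x^X$ has Poincaré constant at most $2/t$.

Let $Y\sim\mathrm{Bin}(t,p_a)$ and $Y'\sim\mathrm{Bin}(t-1,p_a)$, and let $U$ be an independent uniform variable on $[0,1]$. For Lipschitz $f$, put $\bar f(i)=\int_i^{i+1}f$ and $\phi(i)=\int_i^{i+1}(f')^2$. By Cauchy–Schwarz,
$$\operatorname{Var}f(i+U)\le\phi(i),\qquad(\bar f(i+1)-\bar f(i))^2\le\phi(i)+\phi(i+1).$$
The Efron–Stein inequality gives
$$\operatorname{Var}\bar f(Y)\le tp_a(1-p_a)\,\mathbb E[\phi(Y')+\phi(Y'+1)]\le t\,\mathbb E\phi(Y).$$
Hence $\operatorname{Var}f(Y+U)\le(t+1)\,\mathbb Ef'(Y+U)^2$. Rescaling by $1/t$ completes the proof. ∎

**Lemma 5.2.** *Let $1\le j\le r$.*

*(a) If test $j$ fires somewhere on $\mathcal B$, then $\Delta(p)<w_j$.*

*(b) If it is silent somewhere on $\mathcal B$, then $n_j<d_j$.*

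*(c) The probability that it does both is at most $\sigma/(\lambda w_j\sqrt{d_j})$.*

*Proof.* With probability above $1/2$, we have $|g_i(x^X)-g_i(p)|\le2\varepsilon\le w_j/8$ for all $i$. Consequently $y^*_j\ge w_j\sqrt{n_j}/8$, and $y_j^*=0$ if $\Delta(p)\ge w_j$.

Since $\rho\le w_j/32\le\theta_j$, part (a) follows. In (b) we have $y_j^*\le\theta_j+\rho\le3w_j\sqrt{d_j}/32$, so $n_j\le\frac9{16}d_j$. The event in (c) requires $|\theta_j-y_j^*|\le\rho$, which has probability at most $64\rho/(w_j\sqrt{d_j})$. ∎

Let $\mathrm{Err}_\tau=\mathrm{Top}_\tau(p)\,\triangle\,S^*$. Let $\mathrm{Uns}_\tau$ be the set of arms whose membership in $\mathrm{Top}_\tau(x)$ is not constant on $\{\|x-p\|_\infty\le\rho\}$.

**Lemma 5.3.** *Let $\sigma/4\le\tau\le w_j$. If $\|\xi\|_\infty\le\lambda$, then $p(S^*)-p(\mathrm{Top}_\tau(p))\le\tau n_j$. Moreover,*
$$\mathbb E|\mathrm{Err}_\tau|\le2n_j+\delta,\qquad\mathbb E|\mathrm{Uns}_\tau|\le\frac{2\sigma}\tau\,\mathbb E|\mathrm{Err}_\tau|.$$

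*Proof.* Suppose $\|\xi\|_\infty\le\lambda$. Then an arm outside $\mathrm{Top}_\tau(p)$ has mean at most $\tau/8$ above that of any arm inside. If $i\ge1$ arms of $S^*$ are replaced, comparing the best dropped arm with the worst added arm gives $g_i(p)\le\tau/8$. Hence $i\le n_j$. Since $\Pr[\|\xi\|_\infty>\lambda]\le\delta/K$, the first two claims follow.

For the last claim, put $\beta=\tau/(16\lambda)$, so that $2\rho\le\beta$ and $\rho/\beta\le\sigma/(8\tau)$. Condition on all of $\xi$ except $\xi_a$. Let $\vartheta$ be the $m$-th largest perturbed mean among the other arms. If $a\in\mathrm{Uns}_\tau$, then $|p_a+\beta\xi_a-\vartheta|\le2\rho$.

The density of $p_a+\beta\xi_a$ at $\vartheta$ is $\beta^{-1}$ times the smaller of its two tails at $\vartheta$. One of those tails is $\Pr[a\in\mathrm{Err}_\tau]$. Within distance $2\rho$ of $\vartheta$, the density grows by a factor of at most $e$. Thus
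$$\Pr[a\in\mathrm{Uns}_\tau]\le(4e\rho/\beta)\Pr[a\in\mathrm{Err}_\tau].$$
Summing over $a$ gives the claim. ∎

### 5.2 Regret Analysis

*Proof of Theorem 2.* By Lemmas 5.1 and 4.2(a), the probability of any collision is at most $T\delta\le1/T$.

Put $R^*=R(\max(\Delta(p),T^{-1/2}))$. Admissibility at $\sigma=1$ gives $R^*\ge n$. The $O(\lambda^6)$ initial rounds therefore cost $O(\lambda^6R^*)$.

The events that Lemma 5.1 fails or that $\|\xi\|_\infty>\lambda$ contribute $O(1)$ over the whole game. So do the terms $\delta$ in Lemma 5.3. We omit these contributions below.

Fix a later round and condition on the thresholds. Let $j=\min_{z\in\mathcal B}j(z)$. By Lemma 5.2(b), or trivially when $j=0$, we have $n_j\le d_j$. If $j=r$, the same lemma gives $n_j=0$. If $j<r$, test $j+1$ fires somewhere on $\mathcal B$, so Lemma 5.2(a) and (5.1) give
$$\mathrm{cost}_{j+1}\le2\sigma R^*.\tag{5.2}$$

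When $\|\xi\|_\infty\le\lambda$, the hypothesis of Lemma 4.2(b) holds. This is trivial for $\ell=1$. For $\ell\ge2$, the set $S_{\ell-1}(z^*)$ is a top set under perturbations of size at most $4^{1-\ell}/16$. By Lemmas 4.2 and 5.3, the conditional regret of the round is at most
$$\sigma n_j+C\lambda\sum_{\ell=1}^H4^{-\ell}\,\mathbb E_\xi|U_\ell|.\tag{5.3}$$

**Case 1: $j(z)$ is constant on $\mathcal B$.** Then $U_\ell=\mathrm{Uns}_{\tau_{j,\ell}}$. Since $4^{-\ell}/\tau_{j,\ell}\le1/w_j$, Lemma 5.3 bounds (5.3) by $C\lambda^2\sigma n_j/w_j$. This vanishes if $j=r$. Otherwise it is at most $C\lambda^2\sigma\,\mathrm{cost}_{j+1}\le C\lambda^2\sigma^2R^*$.

**Case 2: $j(z)$ is not constant on $\mathcal B$.** Then $j<r$ and
$$U_\ell\subseteq\bigcup_{i=j}^r\big(\mathrm{Err}_{\tau_{i,\ell}}\cup\mathrm{Uns}_{\tau_{i,\ell}}\big).$$
Lemma 5.3 gives $\mathbb E_\xi|U_\ell|\le C\lambda d_j$, so (5.3) is at most $C\lambda^2d_j$.

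In this case test $j+1$ both fires and is silent on $\mathcal B$. By Lemma 5.2(c), each possible value of $j$ therefore contributes at most
$$C\lambda^2d_j\cdot\frac\sigma{\lambda w_{j+1}\sqrt{d_{j+1}}}\le C\lambda\sigma\,\mathrm{cost}_{j+1}$$
to the unconditional regret. There are at most $\lambda$ possible values, and each satisfies (5.2).

In total, round $t+1$ costs at most $C\lambda^2\sigma^2R^*\le C\lambda^8R^*/t$. Summing over $t<T$ proves the theorem. ∎

## 6 Bandit Feedback

*Proof of Theorem 3(a).* A bandit algorithm is in particular a full information algorithm, so Section 2 applies. But each player now has fewer than $t$ samples in total. Her score in direction $u$ is a martingale with variance at most $\frac{16}3t\|u\|_\infty^2$. Hence $\|\nabla q_{X,a}\|_1\le C\sqrt t$, and (2.3) holds with the $\ell_1$ norm in place of the $\ell_2$ norm.

Let $V_b=V((v_b,\dots,v_b),[k])$. Moving all depths together gives $|V_b-V_{b-1}|\le Cv_bL(v_b)$. Lemma 2.3 gives $V_0\ge k/15-C\sigma L(v_0)$, and Lemma 2.4 gives $V_B\le C\sigma L(v_B)$. Therefore, for $\sigma\in[T^{-1/2},1/10]$,
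$$\sum_{b=0}^Bv_bR_{T,v_b}\ge cn/\sigma.\tag{6.1}$$

Together with (2.1), this shows that every $\sigma\in[T^{-1/2},1]$ has some $w\ge\sigma$ with $R_{T,w}\ge cn/(w\sigma\log T)$. The gap sequence is now built as in Corollary 1.4(a).

The left side of (6.1) is at most $R_{T,\Delta}+2\Delta R_{T,0}$. Taking $\sigma=T^{-1/2}$ proves the second claim for $T\ge100$, and (2.1) covers smaller $T$. ∎

*Proof of Theorem 3(b).* We use [BBS21, Theorem 1.1]: there is a bandit algorithm $\mathcal A_0$ with regret $O(mK^{11/2}\sqrt{T\log T})$ on every instance and collision probability at most $1/T$. The model there differs from ours only at collisions, so the same bound holds here.

The players share independent variables $\xi_a$ uniform on $[0,\Delta/8]$ and $\theta$ uniform on $[\Delta/2,3\Delta/4]$. Put $y=p+\xi$. In odd rounds each player runs $\mathcal A_0$, using only the samples from those rounds. In even rounds she tests whether $\Delta(y)>\theta$, ignoring collisions.

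The test is a form of successive elimination [EMM06]. Let $\varepsilon_e=2^{-e}\Delta/64$, and let all arms be active initially. In phase $e=0,1,\dots$, she does the following.

1. Sample each active arm $\lceil\lambda/\varepsilon_e^2\rceil$ times, and set $\hat y_a$ to its empirical mean plus $\xi_a$. Inactive arms keep their old estimates.
2. If $|\Delta(\hat y)-\theta|>2\varepsilon_e$, answer according to the sign of $\Delta(\hat y)-\theta$.
3. Otherwise deactivate every arm whose estimate is more than $4\varepsilon_e$ from both $\hat y_{(m)}$ and $\hat y_{(m+1)}$.

After "yes", player $X$ takes the $m$ arms with the best phase-$0$ empirical means and plays the one with the $X$-th smallest index in all remaining rounds. After "no", she uses each even round to repeat her previous action.

No player gets beyond the first phase $e^*$ with $\varepsilon_{e^*}\le T^{-1/2}$. At a cost of $O(1)$ regret, we may assume that every phase-$e$ empirical mean is within $\varepsilon_e$ of the truth.

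We claim that $|\hat y_{(i)}-y_{(i)}|\le\varepsilon_e$ in phase $e$, for $i\in\{m,m+1\}$. By induction, an arm deactivated in an earlier phase $e'$ has $|\hat y_a-y_{(i)}|>3\varepsilon_{e'}$. So $\hat y_a$ and $y_a$ lie strictly on the same side of $y_{(i)}$. Active arms have error at most $\varepsilon_e$, and the claim follows.

Hence all answers are correct. A "yes" implies $\Delta(p)>3\Delta/8$, so phase $0$ has identified the top set. If $\Delta(p)\ge\Delta$, then $\Delta(y)-\theta\ge8\varepsilon_0$, and everyone answers "yes" in phase $0$. Therefore
$$R_{T,\Delta}\le CmK\lambda/\Delta^2\le Cm\lambda\sqrt T.$$

For general $p$, phase $e+1$ is entered only if $|\Delta(y)-\theta|\le4\varepsilon_e$. Given $\xi$, this has probability at most $32\varepsilon_e/\Delta$. An arm active in that phase has $y_a$ within $6\varepsilon_e$ of $y_{(m)}$ or $y_{(m+1)}$. The number of such arms is at most two plus the number of pairs with $|y_a-y_b|\le6\varepsilon_e$, so its mean is at most $2+CK^2\varepsilon_e/\Delta$.

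These conditions do not depend on the player. So the expected number of rounds played before everyone has answered is at most
$$\frac{C\lambda K}{\Delta^2}+C\sum_{e<e^*}\frac{\varepsilon_e}\Delta\Big(1+\frac{K^2\varepsilon_e}\Delta\Big)\frac\lambda{\varepsilon_e^2}\le C\lambda\Big(\frac{\sqrt T}\Delta+\frac{K^2\log T}{\Delta^2}\Big).$$
Each such round costs at most $m$. The remaining rounds cost at most twice the regret of $\mathcal A_0$. The assumptions $\Delta\le K^{-11/2}$ and $T\ge K^2\Delta^{-4}$ now give $\Delta R_{T,0}\le Cm\sqrt T\log^2T$. ∎
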